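\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof of Fast and Strong Convergence\\ of Online Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Shi obtained capacity dependent rates for the last iterate of unregularized online least-squares regression in a reproducing kernel Hilbert space (RKHS), both in the mean square distance and in the RKHS norm. We give a short, self-contained proof of both results. A two-case induction bounds the error along each eigenfunction of the kernel, and each theorem follows by summing this bound. The argument needs no bias--variance decomposition, no products of operators and no estimates of convolution sums. It applies to every positive initial step size.
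\end{abstract}

\section{Introduction}\label{sec:intro}

When data are too numerous to be treated in one batch, or arrive as a stream, it is natural to update a predictor after each observation. Stochastic gradient descent does this with a one-line formula. The analysis of its last iterate in an infinite dimensional space is usually much longer, because the error contracts arbitrarily slowly in some directions. This paper shows that, for the convergence theorems of Guo and Shi \cite{GS}, an elementary induction handles all directions.

The setting is least-squares regression. Let $X$ be a compact metric space, and let $z_t=(x_t,y_t)$, $t\ge1$, be independent samples from a Borel probability measure $\rho$ on $X\times\mathbb{R}$ with marginal $\rho_X$. The target is the regression function $f_\rho(x)=\bE[y\mid x]$. We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2_{\rho_X}$.

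Fix a nonzero Mercer kernel $K$ on $X$, that is, a continuous, symmetric, positive semi-definite kernel. Put $K_x=K(\cdot,x)$ and $\kappa^2=\sup_x K(x,x)$. Every $g$ in the associated RKHS $\HK$ satisfies $g(x)=\langle g,K_x\rangle_K$, and hence $|g(x)|\le\kappa\|g\|_K$. The algorithm under study is
\begin{equation}\label{eq:alg}
f_1=0,\qquad f_{t+1}=f_t-\eta_t\bigl(f_t(x_t)-y_t\bigr)K_{x_t},\qquad \eta_t=\eta_1t^{-\theta}.
\end{equation}
Its error is measured either by the excess risk $\|f_{t+1}-f_\rho\|_\rho^2$ or by the stronger quantity $\|f_{t+1}-f_\rho\|_K^2$, which also controls the uniform error.

Our proof rests on a dichotomy. Consider the error along an eigenfunction of the kernel with eigenvalue $\sigma$. While $\eta_t\sigma\le1/t$, the bound we want holds even if the contraction is ignored. Once $\eta_t\sigma>1/t$, the error contracts faster than this bound decreases, so the bound passes from each step to the next.

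Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:related} compares the argument with earlier ones. Sections~\ref{sec:L2} and~\ref{sec:HK} contain the proofs.

\section{Main Results}\label{sec:main}

As in \cite{GS}, we assume throughout that $|y|\le M$ almost surely and that $\rho_X$ gives positive mass to every non-empty open set. Let $L_Kg=\int_X g(x)K_x\,d\rho_X(x)$ be the integral operator on $L^2_{\rho_X}$. Denote its positive eigenvalues, finite or infinite in number, by $\sigma_k$, and choose corresponding continuous orthonormal eigenfunctions $\phi_k$.

We quote one textbook fact from Mercer theory \cite[Chapter~4]{CZ}: \emph{the functions $\psi_k=\sqrt{\sigma_k}\,\phi_k$ form an orthonormal basis of $\HK$.} Expanding $g\in\HK$ and $K_x$ in this basis gives
\begin{equation}\label{eq:mercer}
\langle g,\psi_k\rangle_\rho=\sigma_k\langle g,\psi_k\rangle_K,\qquad
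\|g\|_\rho^2=\sum_k\sigma_k\langle g,\psi_k\rangle_K^2,\qquad
\sum_k\psi_k(x)^2=K(x,x)\le\kappa^2 .
\end{equation}
In particular $\sigma_k=\|\psi_k\|_\rho^2\le\kappa^2$. The regularity and capacity hypotheses are those of \cite{GS}.

\begin{assumption}\label{as:source}
$f_\rho=L_K^ru_\rho$ for some $r>\frac12$ and $u_\rho\in L^2_{\rho_X}$.
\end{assumption}

With $u_k=\langle u_\rho,\phi_k\rangle_\rho$, this says that $f_\rho=\sum_k\sigma_k^{r-1/2}u_k\psi_k$, so we regard $f_\rho$ as an element of $\HK$.

\begin{assumption}\label{as:capacity}
$\Tr(L_K^\beta)=\sum_k\sigma_k^\beta<\infty$ for some $0\le\beta<1$.
\end{assumption}

For $\beta=0$ this means that $L_K$ has finite rank. Both rates are governed by the exponent
\[
p=\min\{2r,\,2-\beta\}\in(1,2].
\]

\begin{theorem}[{\cite[Theorem 1]{GS}}]\label{thm:L2}
Under Assumptions~\ref{as:source} and~\ref{as:capacity}, run \eqref{eq:alg} with $\theta=\frac{p}{p+1}$ and any $\eta_1>0$. There is a constant $C$ such that
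\[
\bE\|f_{t+1}-f_\rho\|_\rho^2\le C\,t^{-\theta}\qquad\text{for all }t\ge1 .
\]
Explicitly, the common exponent of the step size and of the rate is
\begin{enumerate}
\item[(a)] $\theta=\frac{2r}{2r+1}$ if $\frac12<r\le1-\frac\beta2$;
\item[(b)] $\theta=\frac{2-\beta}{3-\beta}$ if $r>1-\frac\beta2$.
\end{enumerate}
\end{theorem}

The statement in \cite{GS} asks for $\eta_1<\kappa^2$, whereas its proof uses $\eta_1<\kappa^{-2}$. Allowing every $\eta_1>0$ covers both readings.

\begin{theorem}[{\cite[Theorem 2]{GS}}]\label{thm:HK}
Under Assumptions~\ref{as:source} and~\ref{as:capacity}, run \eqref{eq:alg} with $\theta=\frac12$ and any $\eta_1>0$. There is a constant $\widetilde C$ such that
\[
\bE\|f_{t+1}-f_\rho\|_K^2\le\widetilde C\,t^{-\frac{\min\{2r-1,\,1-\beta\}}{2}}(\ln t)^2\qquad\text{for all }t\ge2 .
\]
\end{theorem}

The original also requires $\beta>0$ and $\eta_1<\kappa^{-2}$. The condition $t\ge2$ is implicit there, since the right-hand side vanishes at $t=1$. Formulas for $C$ and $\widetilde C$ appear in the proofs.

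\section{Related Work}\label{sec:related}

Ying and Pontil \cite{YP} analyzed \eqref{eq:alg} without a capacity assumption and obtained the rate $O(t^{-2r/(2r+1)}\ln t)$ for $0<r\le\frac12$. Dieuleveut and Bach \cite{DB} proved capacity dependent rates for the averaged iterates.

The proof of Theorems~\ref{thm:L2} and~\ref{thm:HK} in \cite{GS} unrolls the iteration into a deterministic term and a martingale. Operator inequalities and spectral calculus reduce the martingale term to sums such as
\[
\sum_{i<t}\frac{\eta_i^2}{1+\bigl(\sum_{j=i+1}^t\eta_j\bigr)^{2-\beta}},
\]
which are split near $t/2$ and compared with integrals. This is done once for each norm. In all it takes six propositions, four lemmas and a risk bound imported from \cite{YP}. The later extensions to functional linear models \cite{GGS} and to operator learning \cite{SY} follow the same plan. Griebel and Oswald \cite{GO} give an elementary analysis of online kernel regression, but it treats a regularized iteration and only the RKHS norm. Our proof consists of a one-step inequality and a scalar induction, and the same estimate serves both norms.

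Several ingredients come from earlier work. Bounding the residual uniformly in $x$ through the RKHS norm is the idea of \cite[Lemma~4.1]{GS}, and the energy inequality \eqref{eq:energy} is standard for stochastic gradient methods. Recursions for second moments along eigenvectors are central to the work of Varre, Pillaud-Vivien and Flammarion \cite{VPF}. Berthier, Bach and Gaillard \cite{BBG} follow the error in a whole scale of norms, which is the role of our parameter $\alpha$. Both of these papers focus on noiseless data and constant steps.

Lemma~\ref{lem:scalar} is a variant of Chung's lemma \cite{Chung}. Proving such lemmas by induction is classical, see for instance \cite{NJLS}, and is developed systematically by Jiang, Li, Milzarek and Qiu \cite{JLMQ}. The usual induction starts at an index that tends to infinity as the contraction constant tends to zero; compare \cite[Lemma~2.4(a)]{JLMQ}. We use a comparison sequence that is valid from $t=1$ for every eigenvalue, and whose dependence on the eigenvalue matches Assumptions~\ref{as:source} and~\ref{as:capacity}. This choice is the source of the simplification.

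\section{Convergence Analysis in $L^2_{\rho_X}$}\label{sec:L2}

Let Assumptions~\ref{as:source} and~\ref{as:capacity} hold, fix $\frac12\le\theta<1$ and $\eta_1>0$, and set
\[
e_t=f_t-f_\rho,\qquad a_{t,k}=\bE\langle e_t,\psi_k\rangle_K^2,\qquad
S_t=\sum_{i=1}^ti^{-2\theta}\ge1,\qquad \mu=\min\{\eta_1,\kappa^{-2}\}.
\]
Each $\|e_t\|_K$ is a bounded random variable, because $K$ and $y$ are bounded, so all expectations below are finite. By Parseval's identity and \eqref{eq:mercer},
\begin{equation}\label{eq:norms}
\bE\|e_t\|_K^2=\sum_ka_{t,k},\qquad \bE\|e_t\|_\rho^2=\sum_k\sigma_ka_{t,k}.
\end{equation}
Both theorems will be read off from the following estimate.

\begin{proposition}\label{prop:main}
There are numbers $w_k\ge0$ with $W=\sum_kw_k<\infty$ such that, for all $k$, all $T\ge1$ and all $0\le\alpha\le\frac{\theta}{1-\theta}$,
\begin{equation}\label{eq:main}
a_{T+1,k}\le \sigma_k^{\,p-1-\alpha}\,w_k\,S_T^2\,\bigl(\mu T^{1-\theta}\bigr)^{-\alpha}.
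\end{equation}
\end{proposition}

Its proof uses two lemmas. The first describes one step of the algorithm.

\begin{lemma}\label{lem:step}
There is a constant $C_0$ such that, for all $t$ and $k$,
\[
a_{t+1,k}\le(1-2\eta_t\sigma_k)\,a_{t,k}+C_0S_t\,\eta_t^2\sigma_k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:alg},
\[
\langle e_{t+1},\psi_k\rangle_K=\langle e_t,\psi_k\rangle_K-\eta_t\bigl(f_t(x_t)-y_t\bigr)\psi_k(x_t).
\]
Given $z_1,\dots,z_{t-1}$ and $x_t$, the residual $f_t(x_t)-y_t$ has mean $e_t(x_t)$ and variance at most $M^2$. Moreover, $x_t$ is independent of $e_t$, so averaging $e_t(x_t)\psi_k(x_t)$ over $x_t$ gives $\sigma_k\langle e_t,\psi_k\rangle_K$ by \eqref{eq:mercer}. Squaring and taking expectations therefore yields
\begin{equation}\label{eq:step}
a_{t+1,k}\le(1-2\eta_t\sigma_k)\,a_{t,k}+\eta_t^2\,\bE\bigl[\bigl(e_t(x_t)^2+M^2\bigr)\psi_k(x_t)^2\bigr].
\end{equation}
Sum over $k$, using \eqref{eq:norms} and $\sum_k\psi_k^2\le\kappa^2$:
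\begin{equation}\label{eq:energy}
\bE\|e_{t+1}\|_K^2\le\bE\|e_t\|_K^2-\eta_t(2-\eta_t\kappa^2)\,\bE\|e_t\|_\rho^2+\eta_t^2\kappa^2M^2 .
\end{equation}
Let $t_0$ be the first index with $\eta_{t_0}\kappa^2\le2$. For $t\ge t_0$ the middle term can be dropped. Hence, for every $t$,
\[
\bE\|e_t\|_K^2\le DS_t,\qquad\text{where } D=\max_{i\le t_0}\bE\|e_i\|_K^2+\eta_1^2\kappa^2M^2 .
\]
(If $\eta_1\kappa^2\le2$, the maximum is just $\|f_\rho\|_K^2$.) Since $|e_t(x_t)|\le\kappa\|e_t\|_K$, independence bounds the last expectation in \eqref{eq:step} by $(\kappa^2\bE\|e_t\|_K^2+M^2)\sigma_k$. So we may take $C_0=\kappa^2D+M^2$.
\end{proof}

The second lemma is the dichotomy described in the introduction.

\begin{lemma}\label{lem:scalar}
Let $0<\lambda\le1$ and $b\ge0$, and let $a_1,\dots,a_{T+1}\ge0$ satisfy
\[
a_{t+1}\le(1-2\lambda t^{-\theta})\,a_t+b\,t^{-2\theta},\qquad 1\le t\le T .
\]
Then $a_{T+1}\le(a_1+bS_T)\,(\lambda T^{1-\theta})^{-\alpha}$ for all $0\le\alpha\le\frac{\theta}{1-\theta}$.
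\end{lemma}

\begin{proof}
Put
\[
q=\frac{\theta}{1-\theta}\ge1,\qquad A=a_1+bS_T,\qquad
B_t=A\,(\lambda t^{1-\theta})^{-q}=A\lambda^{-q}t^{-\theta}.
\]
Discarding the negative term in the recursion shows that $a_{t+1}\le A$ for $t\le T$. We prove by induction that also $a_{t+1}\le B_t$. Write $h=\lambda t^{-\theta}\le1$.

If $h\le1/t$, which includes the case $t=1$, then $B_t=A(th)^{-q}\ge A\ge a_{t+1}$.

If $h>1/t$, then $1-h\le(1-1/t)^\theta$, so the induction hypothesis gives
\[
(1-h)\,a_t\le(1-1/t)^\theta B_{t-1}=B_t .
\]
Also $b\le A\le A\lambda^{1-q}$, so that $b\,t^{-2\theta}\le hB_t$. As $1-2h\le(1-h)^2$, we obtain
\[
a_{t+1}\le(1-h)^2a_t+hB_t\le(1-h)B_t+hB_t=B_t .
\]

Thus $a_{T+1}\le\min\{A,B_T\}\le A^{1-\alpha/q}B_T^{\alpha/q}$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Set $w_k=\sigma_k^{2r-p}u_k^2+C_0\eta_1^2\sigma_k^{2-p}$. These numbers are summable, because $\sigma_k\le\kappa^2$, $2r-p\ge0$ and $2-p\ge\beta$.

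Fix $k$ and $T$. Since $\mu\le\eta_1$ and $S_t\le S_T$ for $t\le T$, Lemma~\ref{lem:step} shows that $a_t=a_{t,k}$ satisfies the hypothesis of Lemma~\ref{lem:scalar} with $\lambda=\mu\sigma_k\le1$ and $b=C_0\eta_1^2\sigma_kS_T$. As $e_1=-f_\rho$,
\[
a_{1,k}+bS_T=\sigma_k^{2r-1}u_k^2+C_0\eta_1^2\sigma_kS_T^2\le\sigma_k^{p-1}w_kS_T^2 .
\]
Lemma~\ref{lem:scalar} now gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Here $\theta=\frac p{p+1}>\frac12$, so $\frac\theta{1-\theta}=p$ and $S_\infty=\sum_{i\ge1}i^{-2\theta}<\infty$. Take $\alpha=p$ in \eqref{eq:main}, multiply by $\sigma_k$ and sum:
\[
\bE\|f_{t+1}-f_\rho\|_\rho^2=\sum_k\sigma_ka_{t+1,k}\le\mu^{-p}\,W S_\infty^2\;t^{-\theta}.\qedhere
\]
\end{proof}

\section{Convergence Analysis in $\HK$}\label{sec:HK}

Strong convergence needs only a different value of $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:HK}]
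Here $\theta=\frac12$, so $\frac\theta{1-\theta}=1$ and $S_t\le1+\ln t\le3\ln t$ for $t\ge2$. Take $\alpha=p-1=\min\{2r-1,1-\beta\}\le1$ in \eqref{eq:main} and sum:
\[
\bE\|f_{t+1}-f_\rho\|_K^2=\sum_ka_{t+1,k}\le9\mu^{1-p}\,W\;t^{-\frac{p-1}2}(\ln t)^2 .\qedhere
\]
\end{proof}

\begin{remark}
One logarithm can be removed by running the argument a second time. Theorem~\ref{thm:HK} shows that $\sup_i\bE\|e_i\|_K^2<\infty$. The proof of Lemma~\ref{lem:step} then allows the constant $\kappa^2\sup_i\bE\|e_i\|_K^2+M^2$ in place of $C_0S_t$. With this constant in the definition of $w_k$, the factor $S_T^2$ in \eqref{eq:main} becomes $S_T$, and Theorem~\ref{thm:HK} holds with $\ln t$ instead of $(\ln t)^2$. Bounds with a single logarithm were obtained for related models, under a fourth moment condition, in \cite{GGS,SY}.
\end{remark}

\end{document}
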